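# An Exponential Integrality Gap for Compact Cost-Independent Linear Formulations of Multi-echelon Lot-Sizing with Returns and Lost Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the linear relaxation of the three-echelon remanufacturing lot-sizing problem of Quezada, Gicquel and Kedad-Sidhoum can be strengthened. For every large $n$, we construct a system with polynomially many parts and periods, and with time-varying yields in $[0.4,0.6]$, on which every linear formulation with at most $2^n$ inequalities has integrality gap above $2^n$. The formulation may use arbitrary additional variables and may depend on all data except the time-varying setup costs. The bound is nearly tight when only lost sales and disassembly setups are charged, setup costs are integers and yields lie in $[0.4,0.6]$. If losing all demand costs $\Lambda\ge1$, the natural formulation then has gap at most $1.5\Lambda$. For $n^{23}\le\Lambda\le2^n$, the best worst-case gap of formulations of size $2^n$, over systems with at most $n^{30}$ parts and periods, is $\Lambda/n^{\Theta(1)}$. In the same setting, $T+1$ cuts chosen with knowledge of the setup costs give a gap of at most $T+1$ over $T$ periods.

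**Keywords:** Lot-sizing · Remanufacturing · Valid inequalities · Extended formulations · Integrality gap

## 1 Introduction

A remanufacturer controls neither the quantity nor the condition of its raw material. Used products come back in limited numbers, and only some of their parts can be recovered. The planner must decide when to pay for a disassembly run, knowing that a shortage of any one part leads to lost sales.

Quezada, Gicquel and Kedad-Sidhoum [19] model this situation as a lot-sizing problem with three echelons: disassembly, refurbishing and reassembly. Their $(\ell,k,U)$ inequalities account for the limited returns and clearly improve the linear relaxation on random instances. As next steps, they propose exact separation and the use of inequalities from capacitated lot-sizing. We ask how much these steps, or any other linear reformulation, can achieve in the worst case.

Like most lot-sizing inequalities, the $(\ell,k,U)$ inequalities are defined without reference to the setup costs. We therefore consider all linear formulations with this property. We work with instances in which only disassembly setups and lost sales are charged, setup costs are integers, and yields lie in $[0.4,0.6]$, the range used in the experiments of [19]. Let $\Lambda$ be the cost of losing all demand.

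We make two contributions. The first is a lower bound that needs no complexity assumption. For large $n$ and $1\le K\le2^n$, we construct a system of size polynomial in $n$, with $\Lambda\le Kn^{23}$, on which every such formulation with at most $2^n$ inequalities has gap above $K$. The gap also remains above $K$ if one adds every valid inequality of every subsystem with at most $n/(50\log_2n)$ parts. This covers both steps proposed in [19]. The construction uses a growing number of parts, and its yields and setup costs vary over time.

The second contribution consists of upper bounds that locate this limit. The natural formulation already has gap at most $\max\{1,1.5\Lambda\}$. In the range of the lower bound, using $2^n$ inequalities thus improves the worst case by at most a polynomial factor in $n$, and we show that such a factor can be gained. We also show that a few cuts that depend on the setup costs remove the dependence on $\Lambda$.

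Section 2 reviews earlier work and Sect. 3 presents the model. The lower bound is proved in Sect. 4 and the upper bounds in Sect. 5. Section 6 lists open questions.

## 2 Related Works

Retel Helmrich et al. [22] studied the complexity and the formulations of single-echelon lot-sizing with remanufacturing, and Akartunalı and Arulselvan [1] gave further hardness results. For the three-echelon problem, the $(k,U)$ inequalities of Loparic et al. [15] were used in [20] and strengthened in [19]. We know of no lower bound that applies to arbitrary formulations of this problem. For the simpler minimum knapsack and single-demand facility location problems, Bazzi et al. [3] obtained cost-independent formulations of quasi-polynomial size with gap $2+\varepsilon$. Our result excludes an analogue for the present problem.

Lower bounds for arbitrary formulations rest on the factorization argument of Yannakakis [24], extended to approximation in [5]. Chan et al. [6] and Kothari et al. [13] transferred lower bounds for the Sherali–Adams hierarchy to general linear programs. Kothari and Lin [12] and Pelleriti and Pokutta [18] recently proved exponential size bounds for constant-factor approximation, including for semidefinite programs.

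A gap of $K$ requires a bound on the nonnegative rank of a cost matrix after only $1/K$ has been subtracted from its entries. Such small shifts were studied by Hrubeš [11]. The rank theorem stated in [13] and the bound for shifted Hamming matrices in [18] need a shift that is at least inverse polynomial. Part [17] treats inverse polynomial shifts for matrices, and exponentially small ones for tensor rank. Göös et al. [7] showed that low-degree Sherali–Adams proofs can need exponentially large coefficients, which is the closest precursor of our Lemma 3. Here the shift may be exponentially small, and at every scale it must match the bound of the natural formulation up to a polynomial factor.

Several of our tools are borrowed. Replacing each variable by many copies, one of which is selected, goes back to Raz and McKenzie [21]. Inconsistent conservation laws on a graph were used for extended formulations in [8]. The interpolation at perfect squares in Lemma 3 follows Špalek [23], and the use of geometric noise to hide a small shift is familiar from differential privacy. Lemma 4 is a version of the junta approximation of [9, 13], proved with the partition technique of [10]. We include its proof because we need a pointwise error bound.

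## 3 Problem Description and Modeling

### 3.1 Production System

We use the model of [19]. There are $T$ periods and $I$ parts, and a product contains $\alpha_i$ units of part $i$. In period $t$, a quantity $r^t$ of used products is returned and the demand is $d^t$. Disassembling one product in period $t$ gives $\pi_i^t\alpha_i$ recoverable units of part $i$. Process $0$ is disassembly, process $i\in\{1,\dots,I\}$ refurbishes part $i$, and process $I+1$ is reassembly. Demand that is not met on time is lost.

### 3.2 Natural Formulation

The variables are the production quantities $X$, setups $Y$, stocks $S$, discarded quantities $Q$ and lost sales $L$. Initial stocks are zero. A *plan* satisfies, for all periods $t$, parts $i$ and processes $p$,

$$
\begin{aligned}
&S_0^t=S_0^{t-1}+r^t-X_0^t-Q_0^t,\\
&S_i^t=S_i^{t-1}+\pi_i^t\alpha_iX_0^t-X_i^t-Q_i^t,\\
&S_{I+i}^t=S_{I+i}^{t-1}+X_i^t-\alpha_iX_{I+1}^t,\\
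&S_{2I+1}^t=S_{2I+1}^{t-1}+X_{I+1}^t-d^t+L^t,\\
&X_p^t\le M_p^tY_p^t,\quad L^t\le d^t,\quad X,S,Q,L\ge0,\quad Y_p^t\in\{0,1\}.
\end{aligned}\tag{1}
$$

The bounds $L^t\le d^t$ and $Q\ge0$ are implicit in [19]. With $\bar r_i^t=\sum_{\kappa\le t}r^\kappa\max_{\kappa\le\tau\le t}\pi_i^\tau$, the constants are

$$
M_0^t=\min\Big\{\sum_{\kappa\le t}r^\kappa,\frac{\sum_{\kappa\ge t}d^\kappa}{\min_i\pi_i^t}\Big\},\quad
M_i^t=\alpha_i\min\Big\{\bar r_i^t,\sum_\kappa d^\kappa\Big\},\quad
M_{I+1}^t=\min\Big\{\min_i\bar r_i^t,\sum_{\kappa\ge t}d^\kappa\Big\}.
$$

### 3.3 Cost-Independent Reformulations

From now on, yields lie in $[0.4,0.6]$. A disassembly setup in period $t$ costs $f^t\in\mathbb Z_{\ge0}$, a lost sale costs $l\ge0$, and all other costs are zero. A lower bound for this special case is also a lower bound for the general problem. Writing $X^t,Y^t$ for $X_0^t,Y_0^t$, the objective is

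$$\sum_tf^tY^t+l\sum_tL^t.\tag{2}$$

A *system* consists of all data except $f$. We let $\Lambda=l\sum_td^t$ and denote the optimal cost by $\mathrm{OPT}(f)$.

**Lemma 1.** *A vector $(X^t,Y^t,L^t)_t$ with $Y$ binary extends to a plan if and only if, for all $i$ and $t$,*

$$
0\le X^t\le M_0^tY^t,\quad 0\le L^t\le d^t,\quad
\sum_{\tau\le t}X^\tau\le\sum_{\tau\le t}r^\tau,\quad
\sum_{\tau\le t}(d^\tau-L^\tau)\le\sum_{\tau\le t}\pi_i^\tau X^\tau.\tag{3}
$$

*Solutions of the linear relaxation of (1) also satisfy (3).*

*Proof.* Summing the balance equations gives (3). Conversely, open all refurbishing and reassembly setups, discard nothing, and set $X_{I+1}^t=d^t-L^t$ and $X_i^t=\alpha_i(d^t-L^t)$. Stocks are nonnegative by (3). Every disassembled unit was returned in the same or an earlier period, so $\sum_{\tau\le t}\pi_i^\tau X^\tau\le\bar r_i^t$. Hence the bounds $M_p^t$ are respected. □

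A *formulation* $\mathcal F$ of a system is a set of linear equations and inequalities in $(Y,L)$ and any additional variables, such that the vector $(Y,L)$ of every plan extends to a solution. Its *size* is its number of inequalities. Its coefficients may be arbitrary real numbers that depend on the system in any way.

Let $\mathrm{LP}_{\mathcal F}(f)$ be the infimum of (2) over $\mathcal F$. We say that $\mathcal F$ has *gap at most* $\gamma\ge1$ if $\mathrm{OPT}(f)\le\gamma\,\mathrm{LP}_{\mathcal F}(f)$ for every $f$.

## 4 A Lower Bound for Cost-Independent Formulations

**Theorem 1.** *For every sufficiently large integer $n$ and every $K\in[1,2^n]$, there is a system with the following properties.*

1. *It has $I\le n^{10}$, $T<n^{30}$ and $\Lambda\le Kn^{23}$.*
2. *All $\alpha_i$ equal $1$ and all yields belong to $\{0.4,0.45,0.5,0.55,0.6\}$. Returns occur only in periods $1$ and $T$, and demand only in period $T$. The returns, the demand and $l$ are integers.*
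3. *For every formulation $\mathcal F$ of size at most $2^n$, there is $f\in\{0,1\}^T$ with*
$$\mathrm{OPT}(f)\ge1\qquad\text{and}\qquad\mathrm{LP}_{\mathcal F}(f)<1/K.$$

For $K=2^n$, every formulation of size at most $2^{T^{1/30}}$ therefore has gap above $2^{T^{1/30}}$. For $K=n^c$, all data are polynomially bounded and the gap exceeds $\Lambda^{c/(c+23)}$.

The proof starts from an inconsistent set of equations (Sect. 4.1). We encode it in the yields so that violated equations become paid setups (Sect. 4.2). We then show that tests on few variables barely detect the inconsistency (Sect. 4.3), and that a small formulation can be approximated by such tests (Sect. 4.4).

Throughout this section, $n$ is large, $q=3n$ and $D=4q+1$. We let $m$ be the least integer with $2^m\ge KD^{10}$, so that $m\le D$. We write $[N]=\{1,\dots,N\}$.

### 4.1 An Inconsistent Set of Equations

Consider the directed torus with vertex set $V=\mathbb Z_{D^2+1}\times\mathbb Z_D$ and arc set $E$. Vertex $(i,c)$ lies in row $i$ and column $c$. It has a horizontal arc to $(i,c+1)$ and a vertical arc to $(i+1,c)$. Let $o=(0,0)$. No flow has net outflow $1$ at $o$ and $0$ at every other vertex. We express this impossible requirement by binary additions.

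For $0\le j<m$, introduce a bit $y_{e,j}$ for each arc and a sum bit $s_{v,j}$ for each vertex. For $0<j<m$, introduce carry bits $u_{v,j}$ and $u'_{v,j}$. The carries with $j\in\{0,m\}$ are constants, all zero except $u_{o,0}=1$. For $v\in V$ and $0\le j<m$, the equations are

$$s_{v,j}+2u_{v,j+1}-u_{v,j}-\sum_{e\text{ entering }v}y_{e,j}=0,\tag{4}$$

$$s_{v,j}+2u'_{v,j+1}-u'_{v,j}-\sum_{e\text{ leaving }v}y_{e,j}=0.\tag{5}$$

Write them as $\sum_jA_{hj}z_j=b_h$ for $h\in[H]$, with $z\in\{0,1\}^N$. Here $H=2m|V|\le4D^4$ and $N\le5m|V|$. Each equation contains at most five variables, and all $A_{hj}$ and $b_h$ are integers in $[-2,2]$.

Give (4) the multiplier $2^j$ and (5) the multiplier $-2^j$. In the weighted sum, the sum bits cancel, the carries telescope, and each arc bit cancels between the two ends of its arc. These multipliers $\lambda_h$ therefore satisfy

$$\sum_h\lambda_hA_{hj}=0\quad(j\in[N]),\qquad\sum_h\lambda_hb_h=1.\tag{6}$$

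Let $R=\sum_h|\lambda_h|=2|V|(2^m-1)$. Let $\mathrm{viol}(z)$ be the number of equations violated by $z$.

### 4.2 Instance Generation

Let $B=18Nq$. We use vectors with a coordinate $0$ and a coordinate $(j,\beta)$ for each $j\in[N]$ and $\beta\in[B]$. Coordinate $(j,\beta)$ represents copy $\beta$ of variable $j$. Unit vectors are denoted by $\mathbf e$.

**Periods.** There is one period $t<T$ for each choice of an equation $h$, a copy $\beta_j$ of each variable $j$ occurring in $h$, and a sign. These periods are ordered arbitrarily. To such a period, and to the last period, we attach the vectors

$$p^t=\pm\Big(\sum_{j:A_{hj}\ne0}A_{hj}\mathbf e_{(j,\beta_j)}+b_h\mathbf e_0\Big),\qquad p^T=-\mathbf e_0.$$

**Parts.** Each coordinate $\iota$ gives two parts, with yields $\frac12+\frac1{20}p^t_\iota$ and $\frac12-\frac1{20}p^t_\iota$. Thus $I=2(NB+1)$. All $\alpha_i$ equal $1$.

**Returns and demand.** We set $r^1=2R$, $r^T=2$, $d^T=R+1$ and $l=5I$. All other returns and demands are zero.

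We have $N=O(n^4)$, $B=O(n^5)$ and $R=O(Kn^{13})$. Hence $I=O(n^9)$, $T\le2HB^5+1=O(n^{29})$ and $\Lambda=O(Kn^{22})$. This proves items 1 and 2 of Theorem 1.

**Reference plans.** Let $a\in[B]^N$ select one copy of each variable. For each $h$, reference plan $a$ disassembles $2|\lambda_h|$ units in the period given by $h$, the copies $a_j$ and the sign of $\lambda_h$. It also disassembles $2$ units in period $T$. It opens exactly these disassembly setups and loses no sales. It is completed as in the proof of Lemma 1.

**Setup costs.** Let $w\in\{0,1\}^{N\times B}$ give a value to every copy. For $t<T$, set $f_w^t=1$ if the values $w_{j,\beta_j}$ violate the equation of period $t$, and $f_w^t=0$ otherwise. Set $f_w^T=0$. Finally, define $w[a]\in\{0,1\}^N$ by $w[a]_j=w_{j,a_j}$.

**Lemma 2.** *Reference plan $a$ is feasible, and its cost under $f_w$ is $\mathrm{viol}(w[a])$. Moreover, $\mathrm{OPT}(f_w)\ge1$ for every $w$.*

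*Proof.* The reference plan disassembles $2R$ units before period $T$ and $2R+2$ in total. By (6), it has $\sum_tX^tp^t=0$, so it recovers exactly $R+1$ units of every part. Since $\min_i\pi_i^t\le\frac12$, the constant $M_0^t$ equals the cumulative returns. Thus (3) holds. The formula for the cost follows from the definitions.

Now consider any plan that pays no setup cost under $f_w$. Let $\delta=2R+2-\sum_tX^t\ge0$. At most $2R$ units are disassembled before period $T$, so $X^T\ge2-\delta$. Applying (3) at $t=T$ to the two parts of each coordinate gives

$$\Big\|\sum_tX^tp^t\Big\|_\infty\le20\,(L^T-\delta/2).$$

Define $\omega$ by $\omega_0=-1$ and $\omega_{(j,\beta)}=w_{j,\beta}$. Then $\langle\omega,p^T\rangle=1$, and $\langle\omega,p^t\rangle=0$ whenever $t<T$ and $f_w^t=0$. Since $\|\omega\|_1\le I/2$, we get

$$2-\delta\le X^T=\Big\langle\omega,\sum_tX^tp^t\Big\rangle\le10I\,(L^T-\delta/2).$$

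Hence $10IL^T\ge2$, that is, $lL^T\ge1$. Every other plan pays at least $1$ for setups. □

### 4.3 Hiding the Inconsistency

Call a function on $\{0,1\}^N$ *local* if it is nonnegative and depends on at most $2q$ coordinates.

**Lemma 3.** *There is a linear functional $\nu$ on the real functions on $\{0,1\}^N$ such that:*

- *(a) $\nu(g)\ge0$ for every local $g$, and $\nu(1)\ge1$;*
- *(b) $|\nu(g)|\le4D\|g\|_\infty$ for every $g$;*
- *(c) $\nu(\mathrm{viol})\le1/(2K)$.*

*Proof.* The functional is a signed combination of expectations over random integer flows.

*Step 1: encoding flows.* Given $x\in\mathbb Z^E$, let $y_e=(x_e+2^{m-2})\bmod2^{m-1}$, with binary digits $y_{e,j}$. At each vertex $v$, add the two entering values with initial carry $u_{v,0}$. Let $s_{v,j}$ and $u_{v,j}$ be the digits and carries of this addition. Let $u'_{v,j}$ be the carries obtained by adding the two leaving values. Both sums are below $2^m$, so the final carries vanish.

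This defines $z(x)\in\{0,1\}^N$, and each bit of $z(x)$ depends on at most two arcs. All $2m$ equations at $v$ hold provided that

$$|x_e|<2^{m-2}\text{ on the four arcs at }v,\quad\text{and the net outflow of }x\text{ at }v\text{ is }\mathbf 1[v=o].\tag{7}$$

We define $\nu$ on bounded functions of $x$, and apply it to functions of $z$ through the map $x\mapsto z(x)$. A local function then depends on at most $4q=D-1$ arcs.

*Step 2: random flows.* For $v=(i,c)$, let $\partial_v$ be the unit circulation around the square with upper left corner $v$. It equals $+1$ on the path $(i,c)\to(i+1,c)\to(i+1,c+1)$ and $-1$ on the path $(i,c)\to(i,c+1)\to(i+1,c+1)$. Put

$$\theta=\frac{8D}{2^m},\qquad\eta=\theta|V|\le\frac{16}{KD^6}\le\frac12.$$

Let $\xi_v$ ($v\in V$) and $\zeta_e$ ($e$ horizontal) be independent integer random variables, each taking the value $k$ with probability proportional to $\exp(-\theta|k|)$. For a set of rows $F\subseteq[D^2]$, let

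$$Z_F=\sum_v\xi_v\partial_v+\sum_{i\in F}\ \sum_{e\text{ horizontal in row }i}\zeta_e\mathbf 1_e.$$

For $0\le i\le D^2$ and $0\le c<D$, let $P_{i,c}$ be the unit flow that follows row $0$ from $o$ to column $c$, and then column $c$ down to row $i$. For $F\ne\emptyset$, set $x_F=Z_F+P_{\min F,0}$.

Let $F_j$ be a uniformly random subset of $[D^2]$ of size $j^2$, independent of $\xi$ and $\zeta$. Define

$$\gamma_j=2(-1)^{j+1}\binom{2D}{D+j}\Big/\binom{2D}{D},\qquad
\nu(g)=\sum_{j=1}^D\gamma_j\,e^{\eta\operatorname{sign}\gamma_j}\;\mathbb E\,g(x_{F_j}).$$

Since $|\gamma_j|\le2$ and $e^\eta\le2$, property (b) holds.

*Step 3: rerouting.* Let $g\ge0$ be bounded and depend only on a set $E_g$ of at most $D-1$ arcs. Choose a column $c$ with no vertical arc in $E_g$. For every $F\subseteq[D^2]$, including the empty set, put

$$G(F)=\mathbb E\,g(Z_F+P_{0,c}).$$

Let $F\ne\emptyset$ and $i=\min F$. We have

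$$P_{i,0}=P_{i,c}+\sum_{0\le i'<i,\ 0\le c'<c}\partial_{(i',c')}-\sum_{0\le c'<c}\mathbf 1_{(i,c')\to(i,c'+1)}.$$

As $i\in F$, the flow $x_F$ is obtained from $Z_F+P_{i,c}$ by shifting $(i+1)c\le|V|$ of the variables $\xi,\zeta$ by $\pm1$. This shift changes the probability of each outcome by a factor between $e^{-\eta}$ and $e^\eta$. Moreover, $P_{i,c}$ and $P_{0,c}$ agree on $E_g$. Therefore

$$e^{-\eta}G(F)\le\mathbb E\,g(x_F)\le e^\eta G(F).\tag{8}$$

*Step 4: interpolation.* The value $G(F)$ depends only on which of the rows with a horizontal arc in $E_g$ belong to $F$. It is thus a multilinear polynomial of degree at most $D-1$ in the indicators $\mathbf 1[i\in F]$. A monomial of degree $j$ has average $\binom kj/\binom{D^2}j$ over the sets of size $k$. Hence the average $\bar G(k)$ of $G$ over these sets is a polynomial in $k$ of degree at most $D-1$.

The finite difference of order $2D$ of $j\mapsto\bar G(j^2)$ therefore vanishes:

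$$\sum_{j=-D}^D(-1)^j\binom{2D}{D+j}\bar G(j^2)=0,\qquad\text{that is,}\qquad G(\emptyset)=\sum_{j=1}^D\gamma_j\bar G(j^2).$$

By (8), for either sign of $\gamma_j$, the $j$-th term of $\nu(g)$ exceeds $\gamma_j\bar G(j^2)$ by an amount between $0$ and $|\gamma_j|(e^{2\eta}-1)\|g\|_\infty$. Since $e^{2\eta}-1\le4\eta$, we obtain

$$G(\emptyset)\le\nu(g)\le G(\emptyset)+8\eta D\|g\|_\infty.\tag{9}$$

The left inequality proves (a).

*Step 5: violations.* Let $g\le2m$ count the violated equations at a vertex $v$, and let $E_g$ be the four arcs at $v$. The column $c$ chosen in Step 3 does not contain $v$. So $Z_\emptyset+P_{0,c}$ has net outflow $\mathbf 1[v=o]$ at $v$.

Each arc lies on two squares. Condition (7) therefore holds for this flow if the four squares around $v$ all have $|\xi|\le2^{m-3}-1$. Each square fails this with probability at most $2\exp(-\theta2^{m-3})=2e^{-D}$. Thus $G(\emptyset)\le16me^{-D}$. Summing (9) over $v$ gives

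$$\nu(\mathrm{viol})\le8H(e^{-D}+\eta D)\le32D^4e^{-D}+\frac{512}{KD}.$$

Since $K\le2^n$ and $D>12n$, this is at most $1/(2K)$ for large $n$. □

### 4.4 From Formulations to Local Functions

Let $a\in[B]^N$ and $w\in\{0,1\}^{N\times B}$ be independent and uniform. Conditionally on $w[a]=z$, the vector $a$ is still uniform, and the entries of $w$ not selected by $a$ are independent uniform bits.

For a function $\psi$ of independent uniform bits, write $\psi=\sum_W\hat\psi(W)\chi_W$, where $\chi_W$ is $-1$ raised to the sum of the bits in $W$. We use the hypercontractive inequality [16, Chap. 9]:

$$\sum_W(p-1)^{|W|}\hat\psi(W)^2\le(\mathbb E|\psi|^p)^{2/p}\qquad(1<p\le2).\tag{10}$$

**Lemma 4.** *Let $\varphi(a)$ and $\psi(w)$ take values in $[0,1]$. Then the function*

$$\rho(z)=\mathbb E\big[\varphi(a)\psi(w)\mid w[a]=z\big]$$

*differs from a sum of local functions by at most $3\cdot2^{-q}$ at every point.*

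*Proof.* The claim is preserved by convex combinations, so we may assume that $\varphi$ is the indicator of a set. We split this set into pieces.

As long as the remaining set $\mathcal A$ has more than $2^{-q}B^N$ elements, choose an inclusion-maximal $J\subseteq[N]$ for which some $\bar a\in[B]^J$ satisfies

$$\Pr_{a\in\mathcal A}[a_J=\bar a]\ge(2/B)^{|J|}.$$

Such a set exists because the empty set qualifies. Remove the piece $\mathcal A'=\{a\in\mathcal A:a_J=\bar a\}$. Its density in $[B]^N$ is at most $B^{-|J|}$ and greater than $2^{-q}(2/B)^{|J|}$, so $|J|<q$. By maximality,

$$\Pr_{a\in\mathcal A'}[a_U=\beta]\le(2/B)^{|U|}\qquad(U\subseteq[N]\setminus J,\ \beta\in[B]^U).\tag{11}$$

The final remainder contributes at most $2^{-q}$ to $\rho(z)$. A piece contributes its density times

$$\rho'(z)=\mathbb E[\psi(w)\mid a\in\mathcal A',\ w[a]=z].$$

The densities sum to at most $1$. It thus suffices to approximate each $\rho'$ within $2\cdot2^{-q}$.

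Fix $\sigma\in\{0,1\}^J$. Let $\psi_\sigma$ be $\psi$ with $w_{j,\bar a_j}$ fixed to $\sigma_j$ for $j\in J$, and let $\mu=\mathbb E\psi_\sigma$. For $z_J=\sigma$, averaging over the unselected bits gives

$$\rho'(z)=\mu+\sum_{\emptyset\ne U\subseteq[N]\setminus J}c_U\chi_U(z),\qquad
c_U=\mathbb E_{a\in\mathcal A'}\,\hat\psi_\sigma(\{(j,a_j):j\in U\}).$$

By (11), the sum of $\Pr_{a\in\mathcal A'}[a_U=\beta]^2$ over all pairs $(U,\beta)$ with $|U|=k$ is at most $(2N/B)^k$. Distinct pairs correspond to distinct Fourier coefficients. By (10) with $p=q/(q-1)$, and since $0\le\psi_\sigma\le1$,

$$\Big(\sum_{|W|=k}\hat\psi_\sigma(W)^2\Big)^{1/2}\le q^{k/2}\mu^{1-1/q}.$$

The Cauchy–Schwarz inequality and $B=18Nq$ now yield

$$\sum_{|U|=k}|c_U|\le3^{-k}\mu^{1-1/q}\qquad(k\ge1).\tag{12}$$

We distinguish two cases.

- *Case 1: $\mu<2^{-q}$.* Then $\mu^{1-1/q}\le2\cdot2^{-q}$. By (12), $|\rho'(z)|\le2\cdot2^{-q}$ whenever $z_J=\sigma$, and we approximate $\rho'$ by zero.

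- *Case 2: $\mu\ge2^{-q}$.* Then $\mu^{1-1/q}\le2\mu$, so $\sum_{U\ne\emptyset}|c_U|\le\mu$. Dropping the terms with $|U|>q$ causes an error of at most $2^{-q}$. What remains is
$$\Big(\mu-\sum_{1\le|U|\le q}|c_U|\Big)+\sum_{1\le|U|\le q}\big(|c_U|+c_U\chi_U(z)\big),$$
a sum of nonnegative functions of at most $q$ coordinates each.

Multiply each approximation by $\mathbf 1[z_J=\sigma]$ and sum over $\sigma$. Since $|J|<q$, the result is a sum of local functions. □

*Proof of Theorem 1.* Only item 3 remains. Let $\mathcal F$ have size at most $2^n$. By Lemma 2, it suffices to find $w$ with $\mathrm{LP}_{\mathcal F}(f_w)<1/K$. Suppose that there is none.

By linear programming duality, for each $w$ the objective minus $1/K$ equals, on $\mathcal F$, a nonnegative constant plus a nonnegative combination of the slacks of the inequalities. For each $a$, fix a solution of $\mathcal F$ that extends the vector $(Y,L)$ of reference plan $a$, and evaluate this identity there. This writes $\mathrm{viol}(w[a])-1/K$ as a sum of at most $2^n+1$ terms, each a nonnegative function of $a$ times a nonnegative function of $w$.

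Each term is at most $H$ for all $(a,w)$. After rescaling the factors, we therefore have

$$\mathrm{viol}(w[a])-\frac1K=H\sum_{k=0}^{2^n}\varphi_k(a)\psi_k(w),\qquad0\le\varphi_k,\psi_k\le1.\tag{13}$$

Take the expectation conditionally on $w[a]=z$, and apply $\nu$. By Lemma 4 and Lemma 3(a) and (b),

$$\nu(\mathrm{viol})-\frac{\nu(1)}K\ge-H(2^n+1)\cdot4D\cdot3\cdot2^{-3n}.$$

By Lemma 3(a) and (c), the left-hand side is at most $-1/(2K)\le-2^{-n-1}$. The right-hand side has absolute value $O(n^52^{-2n})$. This is a contradiction for large $n$. □

Two remarks follow from this proof. First, $\mathcal F$ only needs to contain the reference plans. Second, costs that are exactly zero are not essential. Add any fixed nonnegative setup, holding and discarding costs that total at most $1/K$ on each reference plan, and consider formulations in all the variables of (1). Item 3 then holds with $2/K$ in place of $1/K$, because the difference between $1/K$ and the added cost of plan $a$ is just one more term in (13).

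### 4.5 Consequence for the $(\ell,k,U)$ Inequalities

Theorem 1 also applies to some families with more than $2^n$ members. For a set $J$ of parts, *subsystem $J$* is obtained from (1) by deleting the variables and constraints of the other parts, while keeping the constants $M_p^t$.

Each $(\ell,k,U)$ inequality is valid for a subsystem with one part. So is every inequality derived from a single-item relaxation of such a subsystem, whether capacitated or not.

**Proposition 1.** *Consider the system of Theorem 1 and an integer $1\le k\le n/(50\log_2n)$. Strengthen the linear relaxation of (1) with all linear inequalities that are valid for some subsystem with at most $k$ parts. Then, for some $f\in\{0,1\}^T$, the resulting bound is below $1/K$ while $\mathrm{OPT}(f)\ge1$.*

*Proof.* It suffices to consider sets $J$ with $|J|=k$. Let

$$\Delta_J=\Big\{X\ge0:\ X^T\ge2,\ \sum_tX^t=2R+2,\ \sum_t\pi_i^tX^t=R+1\ \ (i\in J)\Big\}.$$

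After translating $X^T$, this is a polytope in standard form with $k+1$ equations. It thus has at most $(T+1)^{k+1}$ vertices.

Let $C_J$ be the convex hull of the pairs $(X,Y)$ with $X\in\Delta_J$, $Y$ binary and $Y^t=1$ whenever $X^t>0$. Every $X\in\Delta_J$ is a convex combination of vertices whose supports lie in its own. Hence $C_J$ is the convex hull of a union of cubes, one for each vertex. By Balas' theorem [2], the convex hull of a union of nonempty polytopes described by $s_1,s_2,\dots$ inequalities has an extended formulation of size at most $\sum_i(s_i+1)$. So $C_J$ has one of size at most $(2T+1)(T+1)^{k+1}$.

With $L=0$, the completion in Lemma 1 is affine in $(X,Y)$. It maps $C_J$ into the convex hull of the plans of subsystem $J$. For every $J$, require the variables of subsystem $J$ to lie in this image, and add the linear relaxation of (1).

The resulting polyhedron satisfies all the inequalities in the statement and contains the reference plans. Its size is at most

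$$I^k(2T+1)(T+1)^{k+1}+O(IT)=O(n^{40k+60}),$$

which is below $2^n$ for large $n$. The first remark after the proof of Theorem 1 completes the argument. □

## 5 Upper Bounds

### 5.1 Cost-Independent Formulations

We now show that the dependence on $\Lambda$ in Theorem 1 is nearly best possible. The construction enumerates large lots, in the spirit of Bienstock's formulations for knapsack sets [4].

**Proposition 2.** *For every system as in Sect. 3.3, the linear relaxation of (1) has gap at most $\max\{1,1.5\Lambda\}$. For every integer $k\ge1$, there is a formulation of size $O(I(T+1)^k)$ with gap at most $\max\{1,1.5\Lambda/k\}$.*

*Proof.* Let $C=\sum_td^t/0.4$. For a set $J$ of at most $k-1$ periods, let $P_J$ be the polytope defined by (3), $0\le Y\le1$ and

$$Y^t=1\quad(t\in J),\qquad X^t\le(C/k)Y^t\quad(t\notin J).$$

By Balas' theorem, the convex hull of the $P_J$ has an extended formulation of the stated size.

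Given a plan, stop disassembling once the cumulative quantity reaches $C$. This preserves (3), because $C$ products supply enough parts for all demand. At most $k-1$ of the remaining lots exceed $C/k$. So the vector $(Y,L)$ of the plan extends to a point of some $P_J$, and we have a formulation.

The minimum of (2) over it is attained at a point $(X,Y,L)$ of some $P_J$. Open the setups with $t\in J$ or $f^t=0$, and cancel all other disassembly. Since the setup costs are integers, the cancelled quantity $\delta$ satisfies

$$\delta\le\frac Ck\sum_{t\notin J}f^tY^t.$$

Each cumulative supply in (3) falls by at most $0.6\delta$. Cancelling the earliest $0.6\delta$ units of sales, or all sales if there are fewer, restores feasibility. The resulting plan costs at most

$$\sum_{t\in J}f^tY^t+l\sum_tL^t+\frac{1.5\Lambda}k\sum_{t\notin J}f^tY^t.$$

This proves the second claim. Since $M_0^t\le C$, the linear relaxation of (1) projects into $P_\emptyset$ for $k=1$, which proves the first. □

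**Corollary 1.** *Let $n$ be sufficiently large and $n^{23}\le\Lambda_0\le2^n$. Consider the systems of Sect. 3.3 with $I,T\le n^{30}$ and $\Lambda\le\Lambda_0$. The best gap $\gamma^*$ that formulations of size at most $2^n$ can guarantee on all of them satisfies*

$$\frac{\Lambda_0}{n^{23}}\le\gamma^*\le\frac{61\,\Lambda_0\log_2n}{n}.$$

*Proof.* Apply Theorem 1 with $K=\Lambda_0/n^{23}$, and Proposition 2 with $k=\lfloor n/(40\log_2n)\rfloor$. □

### 5.2 Cost-Dependent Inequalities

Independence from the setup costs cannot be dropped from Theorem 1. For a set $Z$ of periods, let $W(Z)$ be the minimum lost-sales cost when no disassembly occurs in $Z$. By Lemma 1, it is the value of a linear program. The inequality

$$l\sum_tL^t\ge W(Z)\Big(1-\sum_{t\in Z}Y^t\Big)\tag{14}$$

is valid, since its right-hand side is nonpositive as soon as a setup in $Z$ is open. It is an optimality cut of the kind used by Laporte and Louveaux [14].

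**Proposition 3.** *Consider a system as in Sect. 3.3 and a cost vector $f$. Order the periods by nonincreasing setup cost, and add (14) to the linear relaxation of (1) for each of the $T+1$ initial segments $Z$ of this order. The resulting bound is at least $\mathrm{OPT}(f)/(T+1)$.*

*Proof.* Let $\tau=\mathrm{OPT}(f)/(T+1)$. The set $Z=\{t:f^t\ge\tau\}$ is one of the segments. Opening all setups outside $Z$ shows that $\mathrm{OPT}(f)\le T\tau+W(Z)$, so $W(Z)\ge\tau$. A fractional solution with $y=\sum_{t\in Z}Y^t$ therefore costs at least $\tau y+\tau\max\{0,1-y\}\ge\tau$. □

## 6 Conclusion and Perspectives

For three-echelon lot-sizing with returns and lost sales, linear formulations of polynomial size that are independent of the setup costs have a worst-case gap of $2^{T^{\Omega(1)}}$. The same is true of the relaxation given by all single-part inequalities, including the $(\ell,k,U)$ inequalities. In the setting of Corollary 1, formulations of size $2^n$ improve the worst-case guarantee of the natural formulation only by a factor $n^{\Theta(1)}$, whereas $T+1$ cost-dependent cuts give a guarantee that is independent of $\Lambda$.

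These are asymptotic worst-case results, and we have not tried to optimize the exponents. They do not contradict the good performance reported in [19] on random instances with ten parts.

Three questions remain open. The first is whether, for a fixed number of parts and time-varying yields, a cost-independent formulation of polynomial size can have bounded gap. The second is the exact power of $n$ in Corollary 1. The third is whether the same dependence on $\Lambda$ holds for semidefinite formulations.
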